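# A $q$-deformed Wick formula for non-commutative random surface growth with a reflecting wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-commutative random walk on $U(\mathfrak{so}_N)$ attached to the Borodin–Kuan surface growth has a commutative Gaussian limit when it is observed through Casimir elements of bounded degree. For even $N$ the centre has one more generator, the Pfaffian. We compute the limiting expectation of every product of normalized Pfaffians in which each of finitely many macroscopic space-time points occurs twice. The points must lie in the closed range where the liquid region touches the wall, and must have distinct times or distinct levels. The answer is a Wick formula in which each crossing carries an explicit weight $q\in(0,1]$, and $q<1$ exactly for time-like pairs. In particular, the commutator of two time-like separated Pfaffians in this range has a positive limiting $L^2$ norm. On shrinking time-like paths, ratios of these moments give the crossing rule of $q$-Gaussian variables, with the free value $q=0$ at the Pearcey point.

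## 1 Introduction

Borodin and Ferrari [BF] found a solvable growth model in $2+1$ dimensions whose fluctuations along space-like paths converge to the Gaussian free field. To reach time-like paths, Kuan [K] used a non-commutative random walk on $U(\mathfrak{gl}_N)$, building on Borodin and Bufetov [BB]. Zhou [Z] carried this out for the growth with a reflecting wall of Borodin and Kuan [BK], using a walk on $U(\mathfrak{so}_N)$. In these works the observables are central elements of bounded degree. They need not commute at finite size, but their limit is an ordinary Gaussian field. For symmetric groups, commutators are studied in [GH] as corrections to a limit of this kind.

The wall brings a generator with no counterpart for $\mathfrak{gl}_N$. The centre of $U(\mathfrak{so}_{2n})$ contains the Pfaffian, which appears in [Z, Theorem 2.1], up to a scalar, as $\sqrt{\Lambda_{2n}}$. Its absolute value is the product of the distances from the wall to the particles of one row. Its sign is not recorded by the particle system. Its degree grows with the level, so the limit theorem of [Z] does not cover it. We ask what its space-time correlations are, and whether it too becomes commutative.

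It does not. Let $\xi,\xi'$ be Pfaffians of variance one at two distinct macroscopic points whose levels are at most four times their times. We prove that
$$\langle\xi\xi\xi'\xi'\rangle\to w,\qquad \langle\xi\xi'\xi\xi'\rangle\to q\,w,$$
with explicit $w$ and $q$, where $q<1$ exactly when the points are time-like separated. Theorem 3.1 treats any number of such points, with distinct times or distinct levels, each used twice and in any order. It is a theorem about these moments of the non-commutative walk. We do not claim convergence in distribution, or any statement about the classical particle system along time-like paths.

Weights on crossings define the $q$-Gaussian variables of Bożejko and Speicher [BS] and their mixed version [S]. Such weights also arise from the SYK model [PS]. Here they are determined by the geometry of the growth. For classical matrix processes, multi-time moments of characteristic polynomials are known from [BoF, Ke], and there the order of the factors plays no role.

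We use the exterior calculus for Pfaffians of Itoh and Umeda [IU], a determinant identity in the style of Brézin and Hikami [BH], the Fock space of an infinitely divisible character [A], and the usual bootstrapping of loop equations (see e.g. [BG]). The integral that arises has no positive integrand. The main step is to obtain the concentration needed for the loop equations from positivity of the trace instead.

**Outline of the paper.** Section 2 recalls the Pfaffian and the walk. Section 3 states and proves the Wick formula. Section 4 specializes it to space-like and time-like paths.

## 2 Preliminaries

### 2.1 Representation theory

Write $[N]=\{1,\dots,N\}$ and $\mathrm i=\sqrt{-1}$. We work inside $\mathfrak{so}_M$, with $M$ at least twice every level that occurs. The generators $F_{\ell\ell'}=\mathrm i(E_{\ell\ell'}-E_{\ell'\ell})$ are self-adjoint in unitary representations. For anticommuting variables $\psi^1,\psi^2,\dots$, let $\psi^I$ be the product over $I$ in increasing order. Define $\mathrm{Pf}_I\in U(\mathfrak{so}_M)$ by
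$$\exp\sum_{\ell<\ell'\le N}\psi^\ell\psi^{\ell'}F_{\ell\ell'}=\sum_{I\subset[N],\ |I|\text{ even}}\psi^I\,\mathrm{Pf}_I .$$
This is the usual Pfaffian with every monomial symmetrized, so it is self-adjoint. We need two facts ([IU]; see [H, Proposition 2.3 and Corollary 4.8]).

- Conjugation by $g\in O(2n)$ multiplies $\mathrm{Pf}_{[2n]}$ by $\det g$.
- On the irreducible representation of $SO(2n)$ with highest weight $\lambda$, it acts as $l_1\cdots l_n$, up to a sign fixed by conventions. Here $l_i=\lambda_i+n-i$.

The Plancherel character decomposes as
$$\kappa_t(g)=e^{\frac t2\mathrm{Tr}(g-1)}=\sum_\lambda \mathrm{Prob}_t(\lambda)\,\frac{\chi^\lambda(g)}{\dim\lambda}.\tag{2.1}$$
By [BK], its branching along $SO(2)\subset SO(3)\subset\cdots$ is the law of the growth model at time $t$. The row belonging to $SO(2n)$ has particles at $l_1,\dots,l_{n-1},|l_n|$. We call $N=2n$ its *level*. Asymptotically, the liquid region meets the wall for $N<4t$, and $N=4t$ is the symmetric Pearcey point.

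### 2.2 The non-commutative random walk

Fix finitely many times. Consider the group of step functions $g:(0,\infty)\to SO(M)$ that jump only at these times and equal $1$ after the last one. Let $\mathcal A$ be its enveloping algebra, a tensor power of $U(\mathfrak{so}_M)$. Differentiating
$$\kappa(g)=\exp\Big(\tfrac12\int\mathrm{Tr}(g(s)-1)\,ds\Big)$$
at the identity defines a state $\langle\cdot\rangle$ on $\mathcal A$. For $X\in\mathfrak{so}_M$ put $X(t)=X\mathbf 1_{(0,t]}$, and extend multiplicatively to $U(\mathfrak{so}_M)$. This is the walk of [K, Z]. In the notation of [Z], $\langle X(s)Y(t)\rangle=\langle X\,P_{(t-s)/2}Y\rangle_{s/2}$ for $s\le t$.

By (2.1) the state is a mixture of normalized matrix traces. It is therefore tracial and satisfies Hölder's inequality. It is also invariant under conjugation by $O(M)$. We write $\|Y\|_2^2=\langle Y^*Y\rangle$, and set
$$h(N,t)=(N-1)!!\,t^{N/2},\qquad \mathsf P_I(t)=\mathrm{Pf}_I(t)/\sqrt{h(|I|,t)} .$$

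A pair $(N,t),(N',t')$ is *time-like* if $(N-N')(t-t')>0$, and *space-like* otherwise. Pfaffians at a space-like pair commute. Indeed, let $N\ge N'$, $t\le t'$ and $X\in\mathfrak{so}_{N'}$. Then both $X(t)$ and $X(t')-X(t)$ commute with $\mathrm{Pf}_{[N]}(t)$.

## 3 Correlations of the Pfaffians

Let $\mathcal C=\{(\eta,\tau):0<\eta\le4\tau\}$. For distinct points $z=(\eta,\tau)$ and $z'=(\eta',\tau')$ of $\mathcal C$, put
$$u=\frac{\min(\eta,\eta')}{\max(\eta,\eta')},\qquad v=\frac{\min(\tau,\tau')}{\max(\tau,\tau')},\qquad p=\frac{\min(\eta,\eta')}{4\max(\tau,\tau')}\in(0,1).$$
Let $\vartheta=(1-u)(1-v)$ if the pair is time-like, and $\vartheta=0$ otherwise. Define
$$w(z,z')=\frac1{(1-p)(1-uv)-p\vartheta},\qquad q(z,z')=\frac1{\sqrt{1+4p(1-p)\,\vartheta\, w(z,z')^2}} .$$
The proof of Lemma 3.5 shows that the denominator of $w$ is positive.

**Theorem 3.1.** Let $z_j=(\eta_j,\tau_j)\in\mathcal C$ for $1\le j\le k$. Assume that the $\tau_j$ are pairwise distinct, or that the $\eta_j$ are pairwise distinct. Set
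$$N_j=2\lfloor\eta_jL/2\rfloor,\qquad t_j=\tau_jL,\qquad \xi_j=\mathsf P_{[N_j]}(t_j).$$
The following hold as $L\to\infty$, locally uniformly in the points.

1. If every index occurs exactly twice in the word $j_1\dots j_{2k}$, then
$$\langle\xi_{j_1}\cdots\xi_{j_{2k}}\rangle=\prod_{i<j}w(z_i,z_j)\prod_{\substack{i<j\\ i,j\text{ cross}}}q(z_i,z_j)+O(L^{-1}).$$
Here $i$ and $j$ *cross* if they occur in the order $ijij$ or $jiji$.
2. If some index occurs exactly once in a fixed word, its expectation is exponentially small in $L$.

**Remark 3.1.** Some restriction on the words is necessary. Since $w(z,z')\to\infty$ as $z'\to z$, the Cauchy–Schwarz inequality shows that the fourth moments of the normalized Pfaffians are not locally uniformly bounded.

For the proof, number the points so that $\tau_k$ is largest. We will remove the last point by sending its time to infinity. We therefore allow **any** $t_k\ge\tau_kL$, and all estimates below are uniform in $t_k$.

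### 3.1 A generating function

Let $a,b$ denote positions in a word, and write $N_a,t_a$ for the level and time at position $a$. Let $\psi_a$ be the column vector whose entries are anticommuting variables $\psi_a^1,\dots,\psi_a^{N_a}$, followed by zeros. The elements $Q_{ab}=\mathrm i\,\psi_a^T\psi_b=-Q_{ba}$ commute, and
$$Q_{ab}^m=\mathrm i^{m^2}m!\sum_{|I|=m}\psi_a^I\psi_b^I .\tag{3.1}$$
For $C=\{a_1<\dots<a_m\}$ with $m\ge2$, put $Q_C=Q_{a_1a_2}Q_{a_2a_3}\cdots Q_{a_{m-1}a_m}Q_{a_1a_m}$.

**Lemma 3.1.** For any scalars $y_a$,
$$\Big\langle\prod_a\sum_Iy_a^{|I|/2}\psi_a^I\,\mathrm{Pf}_I(t_a)\Big\rangle=e^V,\qquad V=\frac12\sum_{|C|\ge2}\Big(\min_{a\in C}t_a\Big)\Big(\prod_{a\in C}y_a\Big)Q_C .$$

*Proof.* The state of a product of exponentials is $\kappa$ of the product of the matrix exponentials. This is an identity of formal power series, so we may substitute commuting nilpotent coefficients. The exponent at position $a$ is the matrix $\mathrm iy_a\psi_a\psi_a^T\mathbf 1_{(0,t_a]}$. Its trace and its square vanish, since $\psi_a^T\psi_a=0$. The product at time $s$ is thus $\prod_{a:\,t_a\ge s}(1+\mathrm iy_a\psi_a\psi_a^T)$. Expand it and use $\mathrm{Tr}\prod_{a\in C}(\mathrm i\psi_a\psi_a^T)=Q_C$. ∎

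**Example 1.** With two positions at time $t$ and $y_a=1$, we get $V=tQ_{12}^2/2$. By (3.1), $\langle\mathsf P_I(t)\mathsf P_J(t)\rangle=\delta_{IJ}$.

### 3.2 Moments of one Pfaffian

**Lemma 3.2.** If $N=2n\le4t$, then $\langle\mathsf P_{[N]}(t)^{2m}\rangle\le C_mN^{m^2}$.

*Proof.* Put $\Delta(l)=\prod_{i<j}(l_j^2-l_i^2)$ and $\rho=(n-1,\dots,0)$. Let $\mathcal Df(x)=\frac12(f(x+1)+f(x-1))-f(x)$, and let $\mathcal D_l$ be its sum over the coordinates of $l$.

On the maximal torus, $\kappa_t=\prod_ie^{t(\cos\theta_i-1)}$. Let $f$ be a symmetric polynomial in the $l_i^2$. Multiply (2.1) by the Weyl denominator and pair the Fourier coefficients with $\Delta f$. Since $\dim\lambda=\Delta(l)/\Delta(\rho)$, we obtain
$$\mathbb E f(l)=\big(e^{t\mathcal D_l}(\Delta f)\big)(\rho)/\Delta(\rho).$$

Add variables $x_1,\dots,x_m$. Then $(\mathcal D_l+\mathcal D_x)\Delta(l,x)=0$, because it is antisymmetric in the squares and has lower degree than $\Delta(l,x)$. Moreover,
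$$\Delta(\rho,x)=\Delta(\rho)\det[\phi_{n+i}(x_a)],\qquad \phi_e(x)=\prod_{s=0}^{e-1}(x^2-s^2),$$
where $0\le i<m$. With $\pi_e=e^{-t\mathcal D}\phi_e$, these facts give
$$\Delta(x)\,\mathbb E\prod_{a,i}(x_a^2-l_i^2)=\det[\pi_{n+i}(x_a)] .$$
Divide by $\Delta(x)$ and let $x\to0$. Then $\langle\mathrm{Pf}_{[N]}(t)^{2m}\rangle=|\det[c_{ij}]_{i,j=0}^{m-1}|$, where $c_{ij}$ is the coefficient of $x^{2j}$ in $\pi_{n+i}$.

Apply $e^{-t\mathcal D}$ to the classical expansion $\cos x\theta=\sum_e(-1)^e\phi_e(x)\zeta^{2e}/(2e)!$, in which $\zeta=2\sin(\theta/2)$. This yields
$$\sum_e(-1)^e\pi_e(x)\frac{\zeta^{2e}}{(2e)!}=e^{t\zeta^2/2}\cos\big(2x\arcsin(\zeta/2)\big).$$
On the circle $|\zeta|=y=\sqrt{N/t}\le2$ we have $|2\arcsin(\zeta/2)|\le\pi y/2$. Cauchy's estimate and Stirling's formula give
$$|c_{ij}|\le C(N+2i)!\,e^ny^{-N-2i+2j}\le C'N^{2i+1/2}\,y^{2j-2i}\,h(N,t).$$
The powers of $y$ cancel in each term of the determinant. ∎

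Let $\mathcal P$ be the set of all $\mathsf P_K(t_j)$ with $1\le j\le k$ and $K\subset[N_j]$. By Lemma 3.2 and Hölder's inequality, there is $c=c(k)$ such that
$$\|Z\|_2=O(L^c)\quad\text{for every product $Z$ of at most $4k$ elements of }\mathcal P.\tag{3.2}$$
We enlarge $c(k)$ below when necessary.

### 3.3 Decorrelation

**Lemma 3.3.** There is $\delta\in(0,1)$ such that the following holds for every $m_0$. Let $K,K'\subset[N_j]$ have the same even size, and put
$$m=|K\setminus K'|,\qquad Y=\mathsf P_K(t_j)\mathsf P_{K'}(t_j).$$
Let $Z$ be a product of at most $4k$ factors $\mathsf P_{K''}(t_i)$ with $i\ne j$ and $K''\subset[N_i]$. If each of these sets omits at most $m_0$ elements of its interval, then
$$|\langle Y^*Z\rangle|\le C(m_0)L^{c-\delta m}.$$

*Proof.* Write $N=N_j$ and $t=t_j$.

*Step 1: Fock space.* Let $\mathcal H$ be the space of matrix-valued step functions, with inner product $(f,f')=\frac12\int\mathrm{Tr}f^*f'$. Then
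$$\kappa(g^{-1}g')=\kappa(g)\kappa(g')\,e^{(g-1,\,g'-1)}.$$
Differentiating $g\mapsto\kappa(g)(g-1)^{\otimes d}/\sqrt{d!}$ at the identity therefore gives linear maps $J_d:\mathcal A\to\mathcal H^{\otimes d}$ such that
$$\langle X^*X'\rangle=\sum_{d\ge0}(J_dX,J_dX')\qquad(X,X'\in\mathcal A).\tag{3.3}$$

*Step 2: small $d$.* Put $Q=Q_{12}$. As in Lemma 3.1, $h(|K|,t)J_dY$ is the coefficient of $\psi_1^K\psi_2^{K'}$ in
$$\frac{\mathrm i^d}{\sqrt{d!}}\,e^{tQ^2/2}\Big((\psi_1\psi_1^T+\psi_2\psi_2^T+Q\psi_1\psi_2^T)\mathbf 1_{(0,t]}\Big)^{\otimes d}.$$
An entry of the tensor power is labelled by $2d$ matrix indices. It is a sum of at most $3^d$ terms $\pm Q^e\psi_1^S\psi_2^{S'}$, with $e\le d$ and $|S|+|S'|=2d$. By (3.1), a term contributes only if $d+e$ is even and
$$S=(K\setminus K')\cup R,\quad S'=(K'\setminus K)\cup R,\qquad R\subset K\cap K',\quad |R|=d-m.\tag{3.4}$$
So $J_dY=0$ for $d<m$. Otherwise it has at most $(2d)!\,N^{d-m}/(d-m)!$ non-zero entries.

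After multiplication by $e^{tQ^2/2}$, a contributing term has a coefficient of modulus at most $N^eh(|K|-d-e,t)$. For $d\le N/5$ and large $L$, the ratio of this to $h(|K|,t)$ is at most
$$N^e(Nt/2)^{-(d+e)/2}\le\big(16/(Nt)\big)^{d/2},$$
where we used $N\le4t$. For such $d$, therefore,
$$\|J_dY\|^2\le\frac{(t/2)^d}{d!}\cdot\frac{(2d)!\,N^{d-m}}{(d-m)!}\cdot9^d\Big(\frac{16}{Nt}\Big)^d\le288^d\,(d/N)^m.\tag{3.5}$$

*Step 3: large $d$.* We claim that there is $\gamma\in(0,1)$, independent of $m_0$, such that for large $L$ and all $d\ge m$,
$$|(J_dY,J_dZ)|\le\gamma^{d-m}\|J_dY\|\,\|J_dZ\|.\tag{3.6}$$

Suppose first that the times are distinct. Then $J_dY\in\mathcal H_1^{\otimes d}$ and $J_dZ\in\mathcal H_2^{\otimes d}$, where
$$\mathcal H_1=\mathbf 1_{(0,t]}\mathrm{Mat}_M,\qquad \mathcal H_2=\sum_{i\ne j}\mathbf 1_{(0,t_i]}\mathrm{Mat}_M .$$
For a fixed $\varepsilon>0$, all functions in $\mathcal H_2$ are constant on $[(1-\varepsilon)t,(1+\varepsilon)t]$. So the orthogonal projection from $\mathcal H_1$ to $\mathcal H_2$ has norm at most $\gamma=\sqrt{1-\varepsilon/2}$. Taking tensor powers gives (3.6).

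Suppose instead that the levels are distinct. Fix a small $\varepsilon$ so that no other level is within $\varepsilon L$ of $N$. Let $U$ consist of the integers within $\varepsilon L$ of $N$, with the boundedly many omitted elements removed. Each $K''$ contains $U$ or is disjoint from it. Hence permutations of $U$ preserve $Z$ up to sign.

For $R\subset[M]\setminus(K\triangle K')$ of size $d-m$, let $Y_R$ and $Z_R$ be the parts of $J_dY$ and $J_dZ$ whose set of matrix indices is exactly $R\cup(K\triangle K')$. By (3.4), $J_dY=\sum_{R\subset K\cap K'}Y_R$, and these summands have equal norms by symmetry. The norm $\|Z_R\|$ is constant on orbits of the permutations of $U$. Let $f_R$ be the proportion of the orbit of $R$ that lies inside $K\cap K'$. Then
$$\sum_{R\subset K\cap K'}\|Z_R\|^2/f_R\le\|J_dZ\|^2,\qquad f_R\le(2/3)^{|R\cap U|}.$$
By Cauchy–Schwarz, the square of the left side of (3.6) is at most $\|J_dY\|^2\|J_dZ\|^2$ times the mean of $(2/3)^{|R\cap U|}$ over $R\subset K\cap K'$. By Maclaurin's inequality this mean is at most
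$$\Big(1-\frac{|U\cap K\cap K'|}{3|K\cap K'|}\Big)^{d-m}.$$
The base is bounded away from $1$, which proves (3.6).

*Step 4.* Split (3.3) at $d_0=\frac m{12}\log L$. Since $\sqrt{288}<e^3$, (3.5) bounds the terms with $d\le d_0$ by $O(L^{-m/4})\|Z\|_2$ in total. By (3.6), the other terms total at most $\gamma^{d_0-m}\|Y\|_2\|Z\|_2$. Now use (3.2) and take $\delta=\min(1/4,|\log\gamma|/12)$. ∎

*Proof of Theorem 3.1(2).* By traciality the expectation is $\langle\xi_jZ\rangle$, where $Z$ does not contain $\xi_j$. The one-factor version of Step 2 shows that $J_d\xi_j=0$ unless $d=N_j/2$. For distinct times, Step 3 gives the bound $\gamma^{N_j/2}\|Z\|_2$, and $\|Z\|_2$ grows polynomially. For distinct levels, conjugate by the diagonal matrix with $-1$ in places $N_j,N_j+1$ and $1$ elsewhere. This negates the Pfaffian of level $N_j$ and fixes those of all other levels, so the expectation is zero. ∎

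From now on, fix a word in which each index occurs twice. The two positions of $j$ form the *chord* $j$. If they are $a<a'$, put $x_j=Q_{aa'}$. In Lemma 3.1, use $y_j=\sqrt{N_j/t_j}\le2$ at both ends of chord $j$. For a polynomial $f$ in the $Q_{ab}$, define
$$\mathcal E[f]=\frac{\text{coefficient of }\prod_a\psi_a^{[N_a]}\text{ in }fe^V}{\prod_jh(N_j,N_j)} .$$
The correlation we want is $\mathcal R=\mathcal E[1]$. More generally, Lemma 3.1 gives
$$\mathcal E\Big[\prod_a\psi_a^{I_a}\Big]=\pm\prod_a\sqrt{\frac{h(N_a-|I_a|,N_a)}{h(N_a,N_a)}}\ \Big\langle\prod_a\mathsf P_{[N_a]\setminus I_a}(t_a)\Big\rangle\tag{3.7}$$
if all $|I_a|$ are even, and zero otherwise. For bounded $|I_a|$ the prefactor is $O(L^{-\sum|I_a|/2})$.

In the polynomial ring in the $Q_{ab}$, let $\mathfrak b$ be the ideal generated by the variables that join different chords. Put
$$\mathfrak m=\mathfrak b+(x_1^2-1,\dots,x_k^2-1).$$
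Below, "polynomial" and membership in an ideal always include the requirement that the degree and coefficients are bounded uniformly in $L$ and $t_k$. A set $C$ that is not a chord has $Q_C\in\mathfrak b^2$ and $\min_{a\in C}t_a=O(L)$. Thus
$$V-\tfrac12\sum_jN_jx_j^2\in L\,\mathfrak b^2 .$$

**Lemma 3.4.** Every polynomial $f$ satisfies $\mathcal E[f]=O(L^c)$. For every $n$ there is $e$ such that $\mathcal E[f]=O(L^{-n})$ for all $f\in\mathfrak m^e$.

*Proof.* A monomial $f$ of degree $\nu$ in the $Q_{ab}$ is a sum of $O(L^\nu)$ monomials of degree $2\nu$ in the $\psi$'s. So (3.7) and (3.2) give the first claim.

Now let $a,b$ lie on different chords, and consider $Q_{ab}^{2s}f$. Read the word cyclically. One of the two arcs between $a$ and $b$ avoids the other end of the chord of $a$. We assume this arc runs from $a$ to $b$; the other case follows by taking adjoints.

Fix one $\psi$-monomial $\prod\psi_{a'}^{I_{a'}}$ of $f$, and put $K_{a'}=[N_{a'}]\setminus I_{a'}$. By (3.1), (3.7), (3.2) and traciality, its contribution is $O(L^{c-\nu-2s})\|T\|_2$, where
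$$T=\sum_{I\subset K_a\cap K_b,\ |I|=2s}\pm\,\mathsf P_{K_a\setminus I}(t_a)\,W\,\mathsf P_{K_b\setminus I}(t_b)$$
and $W$ is the product over the interior of the arc. Traciality gives
$$\|T\|_2^2\le\sum_{I,J}\Big|\Big\langle\mathsf P_{K_a\setminus J}(t_a)\mathsf P_{K_a\setminus I}(t_a)\cdot W\mathsf P_{K_b\setminus I}(t_b)\mathsf P_{K_b\setminus J}(t_b)W^*\Big\rangle\Big| .$$
By the choice of the arc, Lemma 3.3 applies with $m=|I\setminus J|\le2s$. There are $O(L^{2s+m})$ pairs with a given $m$, so $\|T\|_2^2=O(L^{c+4s-2\delta s})$. Hence
$$\mathcal E[Q_{ab}^{2s}f]=O(L^{2c-\delta s}).$$
This proves the second claim with $\mathfrak b$ in place of $\mathfrak m$.

Finally, let $E_j$ be the derivation that counts the degree in $\psi_a$, for one end $a$ of chord $j$. The top coefficient has degree $N_j$, so $\mathcal E[E_jf+fE_jV]=N_j\mathcal E[f]$. This reads
$$\mathcal E[(x_j^2-1)f]=\mathcal E[\beta_jf]-N_j^{-1}\mathcal E[E_jf],\qquad\beta_j\in\mathfrak b^2 .\tag{3.8}$$
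The operator $E_j$ preserves the powers of $\mathfrak b$. Each use of (3.8) thus removes at most two factors $x_j^2-1$, and gains either $L^{-1}$ or two powers of $\mathfrak b$. So multiples of a high enough power of $x_j^2-1$ also satisfy the bound. For large $e$, every product of $e$ generators of $\mathfrak m$ contains a high power of one generator. ∎

### 3.4 The matrices $A_{ij}$

Take two chords $i,j$ with ends $a_1<a_2$ and $b_1<b_2$, named so that $a_1<b_1$. Let $B\in\mathbb C^2\otimes\mathbb C^2$ have entries $B_{\alpha\beta}=Q_{a_\alpha b_\beta}$. Put
$$N_{ij}=\max(N_i,N_j),\qquad r=\frac{\min(t_i,t_j)\,y_iy_j}{N_{ij}},\qquad s_i=\frac{y_i}2,\qquad\sigma_i=s_ix_i,$$
and define $s_j,\sigma_j$ likewise. In this subsection $u,v,p,\vartheta,w,q$ are evaluated at $(N_i,t_i)$ and $(N_j,t_j)$. The pair $\{rs_i/s_j,\ rs_j/s_i\}$ equals $\{u,v\}$ in the time-like case and $\{1,uv\}$ in the space-like case. Therefore
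$$r^2=uv,\qquad rs_is_j=p,\qquad r^2(s_i^2+s_j^2)=p(1+uv-\vartheta).\tag{3.9}$$
In particular, $r$ is bounded away from $1$.

If $C$ meets three chords, then $Q_C\in\mathfrak b^3$. Hence
$$V\equiv\frac12\sum_jN_jx_j^2+\frac12\sum_{\{i,j\}}N_{ij}\,r\,B^THB\pmod{L\,\mathfrak b^3},\tag{3.10}$$
where $r$, $B$ and the symmetric matrix $H$ depend on the pair. The four triangles and the quadrilateral on $a_1,a_2,b_1,b_2$ give the following values of $B^T(H-1)B$:
$$\begin{aligned}
iijj:&\quad 2\sigma_i(B_{11}B_{21}+B_{12}B_{22})+2\sigma_j(B_{11}B_{12}+B_{21}B_{22})+4\sigma_i\sigma_jB_{12}B_{21},\\
ijji:&\quad -2\sigma_i(B_{11}B_{21}+B_{12}B_{22})+2\sigma_j(B_{11}B_{12}+B_{21}B_{22})-4\sigma_i\sigma_jB_{11}B_{22},\\
ijij:&\quad -2\sigma_i(B_{11}B_{21}-B_{12}B_{22})+2\sigma_j(B_{11}B_{12}-B_{21}B_{22}).
\end{aligned}$$
In the crossing case the quadrilateral lies in $\mathfrak b^4$. Let
$$\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\mathsf J=\mathsf Z\mathsf X,\qquad\Omega=\mathsf J\otimes\mathsf J .$$
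Then
$$H=\begin{cases}(1\pm\sigma_i\mathsf X)\otimes(1+\sigma_j\mathsf X)-\sigma_i\sigma_j\Omega&\text{if the chords do not cross},\\ 1-\sigma_i\,\mathsf X\otimes\mathsf Z+\sigma_j\,\mathsf Z\otimes\mathsf X&\text{if they cross}.\end{cases}$$
Define the symmetric matrix $A=A_{ij}=x_ix_j\Omega+rH$.

**Lemma 3.5.** At all four points $x_i,x_j=\pm1$, $\det A$ has the same value $\omega_{ij}\ge(1-r)^4$. This value is $w^{-2}$ if the chords do not cross, and $(wq)^{-2}$ if they cross.

*Proof.* Note that $\Omega^2=1$ and $\det\Omega=1$. Without a crossing,
$$\Omega A=x_ix_j(1-p)+r\,\mathsf J(1\pm\sigma_i\mathsf X)\otimes\mathsf J(1+\sigma_j\mathsf X).$$
The matrix $\mathsf J(1+\sigma\mathsf X)$ has trace $0$ and determinant $1-\sigma^2$. So $\det A$ is the square of
$$\prod_\pm\Big(1-r\Big(s_is_j\pm\sqrt{(1-s_i^2)(1-s_j^2)}\Big)\Big).$$
Each factor is at least $1-r$, and by (3.9) the product is $1/w$.

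With a crossing, put $G_1=-x_i\,\mathsf X\otimes\mathsf Z$ and $G_2=x_j\,\mathsf Z\otimes\mathsf X$. These are commuting involutions, and each joint eigenvalue $(\pm1,\pm1)$ occurs once. Since $A=G_1G_2+r(1+s_iG_1+s_jG_2)$, (3.9) gives
$$\begin{aligned}\det A&=\big((1+r)^2-r^2(s_i+s_j)^2\big)\big((1-r)^2-r^2(s_i-s_j)^2\big)\\&=\big((1-p)(1+uv)+p\vartheta\big)^2-4uv(1-p)^2\\&=w^{-2}+4p(1-p)\vartheta .\end{aligned}$$
This equals $(wq)^{-2}$ and is at least $w^{-2}$. ∎

**Lemma 3.6.** For each pair of chords there is a vector $\nabla=(\nabla_{\alpha\beta})$ of four derivations of the polynomial ring such that
$$\mathcal E[\nabla f+f\nabla V]=0,\qquad\nabla B^T\equiv1\pmod{\mathfrak m},\qquad N_{ij}^{-1}\nabla V\equiv AB\pmod{\mathfrak m^2}.$$

*Proof.* Suppose $N_i\le N_j$. For $a$ on chord $i$ and $b$ on chord $j$, let
$$D_{a,b}=\sum_{\ell\le N_i}\psi_a^\ell\,\frac{\partial}{\partial\psi_b^\ell}.$$
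Because $N_i\le N_j$, this derivation sends $Q_{bb'}$ to $Q_{ab'}$ for every $b'\neq b$, and it kills the other variables. Its image has zero top coefficient, since the $\ell$-th term lacks $\psi_b^\ell$. Put
$$\nabla_{\alpha\beta}=x_i\sum_{\alpha'}\mathsf J_{\alpha\alpha'}D_{a_{\alpha'},b_\beta}.$$
Each $D_{a,b}$ kills $x_i$, so the first identity follows. Direct substitution gives $\nabla B^T=x_i^2\cdot1$ and $\nabla x_j=x_i\Omega B$. Every other variable is sent into $\mathfrak b$. By (3.10),
$$N_{ij}^{-1}\nabla V\equiv x_ix_j\Omega B+x_i^2\,rHB\pmod{\mathfrak b^2},$$
which proves the lemma in this case.

If $N_i>N_j$, take $\nabla_{\alpha\beta}=-x_j\sum_{\beta'}\mathsf J_{\beta\beta'}D_{b_{\beta'},a_\alpha}$, where $D$ now sums over $\ell\le N_j$. Then $\nabla B^T=x_j^2\cdot1$ and $\nabla x_i=x_j\Omega B$, and the same argument applies. ∎

### 3.5 Computing the limit

*Proof of Theorem 3.1(1).* Let $\hat A=\mathrm{adj}(A)/\omega_{ij}$. A polynomial in $x_i,x_j$ that vanishes at the four points $(\pm1,\pm1)$ lies in $\mathfrak m$. So Lemma 3.5 gives $\hat AA\equiv1\pmod{\mathfrak m}$, and Lemma 3.6 gives
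$$B\equiv N_{ij}^{-1}\hat A\,\nabla V\pmod{\mathfrak m^2}.\tag{3.11}$$

Let $f\in\mathfrak m^e$ with $e\ge1$. Write it as a sum of generators of $\mathfrak m$ times elements of $\mathfrak m^{e-1}$. For a generator $x_j^2-1$, use (3.8). For an entry of some $B$, use (3.11) and the first identity of Lemma 3.6. We obtain
$$\mathcal E[f]=\mathcal E[f_1]+L^{-1}\mathcal E[f_2],\qquad f_1\in\mathfrak m^{e+1},\quad f_2\in\mathfrak m^{e-2},$$
where non-positive powers of $\mathfrak m$ mean the whole ring. Repeat this on $f_1$ until Lemma 3.4 applies. The result is
$$\mathcal E[f]=L^{-1}\mathcal E[f']+O(L^{-2}),\qquad f'\in\mathfrak m^{e-2}.\tag{3.12}$$

Modulo $\mathfrak m$, any polynomial is a combination of square-free monomials in the $x_j$. Each non-constant one has odd degree in some $\psi_a$, so $\mathcal E$ kills it. Put $\mu=1+|\mathcal R|$. Then every polynomial $f$ satisfies $\mathcal E[f]=O(\mu)+L^{-1}\mathcal E[f']$ for another polynomial $f'$. Iterating more than $c$ times and using Lemma 3.4 gives $\mathcal E[f]=O(\mu)$. Now (3.12) yields
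$$\mathcal E[f]=O(\mu/L)\quad(f\in\mathfrak m),\qquad\mathcal E[f]=O(\mu/L^2)\quad(f\in\mathfrak m^3).\tag{3.13}$$

The time $t_k$ enters $V$ only through $y_k$, and it does so polynomially. As $t_k$ runs over $[\tau_kL,\infty)$, $y_k$ runs over a subinterval of $(0,2]$ with left endpoint $0$. Let a dot denote $\partial/\partial y_k$. The congruence (3.10) can be differentiated, so (3.13) gives
$$\dot{\mathcal R}=\mathcal E[\dot V]=\frac12\sum_{\{i,j\}}N_{ij}\,\mathcal E[B^T\dot AB]+O(\mu/L).$$
By (3.11), Lemma 3.6 and (3.13), each of the following steps has error $O(\mu/L)$:
$$N_{ij}\,\mathcal E[B^T\dot AB]\approx\mathcal E[B^T\dot A\hat A\,\nabla V]\approx-\mathcal E[\mathrm{Tr}(\hat A\dot A)]\approx-\frac{\dot\omega_{ij}}{\omega_{ij}}\,\mathcal R .$$
The last step uses Jacobi's formula at the four points $(\pm1,\pm1)$. The $\omega_{ij}$ are bounded above and bounded away from zero. So $\mathcal G=\mathcal R\prod_{i<j}\omega_{ij}^{1/2}$ satisfies
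$$\dot{\mathcal G}=O\big((1+|\mathcal G|)/L\big).$$

At $y_k=0$ we have $\omega_{ik}=1$ and $V=\frac12N_kx_k^2+V'$, where $V'$ belongs to the word with chord $k$ deleted. By Example 1, $\mathcal G$ at $y_k=0$ equals the corresponding quantity for the shorter word. For $k=1$ we have $\mathcal G=1$. Induction on $k$ and Gronwall's inequality give $\mathcal G=1+O(1/L)$.

Lemma 3.5 now gives the stated formula at the points $(N_j/L,\tau_j)$. The functions $w$ and $q$ are locally Lipschitz, so replacing $N_j/L$ by $\eta_j$ costs $O(1/L)$. All constants were locally uniform in the points. ∎

## 4 Space-like and time-like paths

### 4.1 Space-like paths

Under the hypotheses of Theorem 3.1, let $\eta_1\ge\dots\ge\eta_k$ and $\tau_1\le\dots\le\tau_k$. All the Pfaffians commute, and
$$\langle\xi_1^2\cdots\xi_k^2\rangle\longrightarrow\prod_{i<j}\Big(1-\frac{\eta_j}{4\tau_j}\Big)^{-1}\Big(1-\frac{\eta_j\tau_i}{\eta_i\tau_j}\Big)^{-1}.$$
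At a single time this is a statement about the tiling of [BK]. There $h(N_j,t)\,\xi_j^2$ is the product of the squared positions of the particles on level $N_j$.

### 4.2 Time-like paths

**Proposition 4.1.** For any two distinct points $z_1,z_2\in\mathcal C$,
$$\lim_{L\to\infty}\|\xi_1\xi_2-\xi_2\xi_1\|_2^2=2\,w(z_1,z_2)\big(1-q(z_1,z_2)\big).$$
The limit is positive exactly when the pair is time-like. In that case no commuting variables have the limiting moments of Theorem 3.1.

*Proof.* The squared norm is $2\langle\xi_1^2\xi_2^2\rangle-2\langle\xi_1\xi_2\xi_1\xi_2\rangle$. Two distinct points always satisfy the hypothesis of Theorem 3.1. ∎

**Example 2.** The commutator can be computed exactly when one level is $2$. Let $s<t$ and $v=s/t$. Splitting time at $s$ gives $\mathrm{Pf}_{[N]}(t)=\sum_I\pm\mathrm{Pf}_I\otimes\mathrm{Pf}_{[N]\setminus I}$. By Example 1 the terms are orthogonal, and under their normalized squared norms $|I|/2$ is binomial with parameters $N/2$ and $v$. The commutator $[F_{12},\mathrm{Pf}_I]$ equals $\pm\mathrm i\,\mathrm{Pf}_{I\triangle\{1,2\}}$ if $I$ contains exactly one of $1,2$, and is zero otherwise. Hence
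$$\big\|[\mathsf P_{[2]}(s),\mathsf P_{[N]}(t)]\big\|_2^2=\frac{2(1-v)}t\cdot\frac{N-2}{N-1}.$$
This lies outside the scaling regime. It nevertheless agrees with $2w(1-q)\sim4p(1-v)$ as $u,p\to0$.

On a short path the crossing weight becomes constant.

**Proposition 4.2.** Let $0<\eta<4\tau$ and $\alpha,\beta>0$, and put $z_j=(\eta e^{\alpha j\varepsilon},\tau e^{\beta j\varepsilon})$. For a word in which each index occurs twice and which has $\mathrm{cr}$ crossings,
$$\lim_{\varepsilon\downarrow0}\lim_{L\to\infty}\frac{\langle\xi_{j_1}\cdots\xi_{j_{2k}}\rangle}{\langle\xi_1^2\cdots\xi_k^2\rangle}=q_0^{\mathrm{cr}},\qquad q_0=\Big(1+\frac{4\alpha\beta}{(\alpha+\beta)^2}\cdot\frac\eta{4\tau-\eta}\Big)^{-1/2}.$$
For $\eta=4\tau$ and $\alpha=\beta$, the same holds with $q_0=0$ and $0^0=1$.

*Proof.* For the pair $z_i,z_j$ put $\varepsilon'=|i-j|\varepsilon$. In the first case,
$$p\to\frac\eta{4\tau},\qquad\vartheta\sim\alpha\beta\,\varepsilon'^2,\qquad \frac1w\sim(1-p)(\alpha+\beta)\,\varepsilon'.$$
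So $q\to q_0$. In the second case $u=v=p$, which gives $1/w=(1-u)^2$ and $q=\sqrt{(1-u)/(1+3u)}\to0$. ∎

The weight $q_0^{\mathrm{cr}}$ is the corresponding moment of orthonormal $q_0$-Gaussian variables [BS]. At a given point, $q_0$ is smallest along the ray through the origin, where $q_0=\sqrt{1-\eta/(4\tau)}$. Thus every value in $[0,1)$ occurs, and along the path of the Pearcey point only non-crossing words survive.

Last, the crossing weights persist when the Pfaffians are summed along the wall.

**Proposition 4.3.** Let $f_j$ be real continuous functions with pairwise disjoint compact supports in $(0,4\tau_j]$, and put
$$S_j=\sqrt{2/L}\sum_{N\text{ even}}f_j(N/L)\,\mathsf P_{[N]}(\tau_jL).$$
For a word in which each index occurs twice, and with $z_j=(\eta_j,\tau_j)$,
$$\lim_{L\to\infty}\langle S_{j_1}\cdots S_{j_{2k}}\rangle=\int\prod_{i<j}w(z_i,z_j)\prod_{\substack{i<j\\ i,j\text{ cross}}}q(z_i,z_j)\ \prod_jf_j(\eta_j)^2\,d\eta_j .$$

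*Proof.* Expand the product. The conjugation used for Theorem 3.1(2) kills every term in which some level occurs only once. Since the supports are disjoint, the two copies of $S_j$ must therefore use the same level. Theorem 3.1(1) holds uniformly for the remaining terms, and they form a Riemann sum of mesh $2/L$. ∎
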